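# Reasoning about Complex Networks with Inertia: The Limits of Tractability in MANCaLog

Claude

*Autonomous unpublished manuscript*

**Abstract.** MANCaLog is a logic programming language for diffusion in networks whose minimal models can be computed in polynomial time. It also has a *canonical* semantics, in which an attribute persists until something acts on it. We determine how far tractability extends to this semantics. Fix the integrity constraints, together with the atoms over their labels that facts and rules may assert. We prove that there is then a critical time horizon, possibly infinite. Below it, consistent programs have minimal canonical models, computable in time polynomial in the input and the horizon. From it onwards, canonical consistency is NP-complete. If all atoms may be asserted, the critical horizon is 1 or infinite, and a polynomial-time test tells which. A single constraint excluding two competing behaviors already gives hardness. If only finitely many atoms may be asserted, hardness can begin very late: with $n$ atoms in all, the largest finite critical horizon is $2^{\Theta(n\log n)}$, and deciding whether it is finite is PSPACE-complete.

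## 1 Introduction and Related Work

A customer keeps a product until a rival displaces it, and a member stays in a group until recruited by another. Models of such processes need *inertia*: an attribute on which nothing acts keeps its value. The MANCaLog language of Shakarian, Simari, and Callahan (2013) provides inertia through its canonical models. Their polynomial-time results, however, concern non-canonical models, in which an untouched attribute reverts to "unknown". In this paper, we classify the sets of integrity constraints for which those results extend to canonical models.

### 1.1 Summary of Results

A *schema* consists of integrity constraints and a specification of the atoms over their labels that facts and rules may assert. We prove the following.

(i) Every schema has a critical horizon $\kappa$. For a fixed schema, canonical reasoning takes polynomial time when $t_{max}<\kappa$. For each $t_{max}\ge\kappa$, consistency is NP-complete and entailment is coNP-complete (Theorem 3.1).

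(ii) In the original language, where any atom may be asserted, $\kappa\in\{1,\infty\}$. An explicit condition, testable in polynomial time, separates the two cases (Theorem 3.2).

(iii) For finite schemas with $n$ distinct atoms, a finite $\kappa$ is less than $2\cdot 8^n\,n!$. There are schemas with $O(m)$ atoms and $\kappa=m!+1$. Deciding whether $\kappa$ is finite is PSPACE-complete (Theorem 4.1).

| Setting | Minimal model, if consistent | Consistency |
|---|---|---|
| Non-canonical (earlier work) | Exists | PTIME |
| Canonical, fixed schema, $t_{max}<\kappa$ | Exists | PTIME |
| Canonical, fixed schema, $t_{max}\ge\kappa$ | May not exist | NP-complete |

*Table 1. The two semantics compared, with $t_{max}$ in unary.*

### 1.2 Related Work

The closest work is the technical report of Shakarian, Simari, and Schroeder (2013), which presents a procedure, CANON_PROC, as finding a minimal canonical model in polynomial time. Under the published definitions this cannot hold in general. Such a model need not exist (Example 2.1), and unless NP = RP it cannot be found in polynomial time even when it does (Corollary 3.2). The results on non-canonical models are unaffected.

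It is familiar from reasoning about action that constraints and inertia together can produce nondeterminism (McCain and Turner 1995). Our approach of classifying each constraint set separately follows Lutz and Wolter (2017). They prove, among other results, that an $\mathcal{ALCFI}$ ontology of depth one has tractable query evaluation if it is materializable, and is coNP-hard otherwise. We borrow from that line of work the idea of deriving hardness from an entailed disjunction. Their setting has neither time nor inertia.

Our upper bound on $\kappa$ adapts the linear-algebraic method for unambiguous automata (Stearns and Hunt 1985; Tzeng 1996). It replaces the number of runs by the Euler characteristic of a poset (Stanley 2012). Our lower bound uses a restricted form of two-way alternating automaton. Geffert and Okhotin (2014) show that converting such automata to one-way nondeterministic ones costs $2^{\Theta(n\log n)}$ states in general. Kupferman and Piterman (2009) prove super-exponential lower bounds on witness length for universal co-Büchi automata. The idea that an order of derivation can store a permutation comes from this literature.

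Section 2 recalls the language, Section 3 proves (i) and (ii), Section 4 proves (iii), and Section 5 concludes.

## 2 MANCaLog with Inertia: Syntax and Semantics

A network is a directed graph $(V,E)$, whose nodes and edges are its *components*. Labels are *fluent* or *non-fluent*, and time ranges over $0,\dots,t_{max}$.

**Definition 2.1 (Atoms and worlds).** An *atom* is a pair $\langle L,\alpha\rangle$ of a label and a possibly empty subinterval of $[0,1]$. A *world* $W$ assigns a nonempty interval to each label, and satisfies $\langle L,\alpha\rangle$ if $W(L)\subseteq\alpha$. Its *context* is its restriction to the non-fluent labels. We write $W\sqsubseteq W'$, and say that $W$ is *below* $W'$, if $W'(L)\subseteq W(L)$ for all $L$.

An *interpretation* $I$ gives a world $I(t)(c)$ for each time and component. We order interpretations, and sequences of worlds, pointwise. The symbol $\mathsf{Tr}$ denotes an atom with bound $[0,1]$.

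**Definition 2.2 (Program).** A program is a finite set of statements of three kinds.

- A *fact* $(a,c):[t_1,t_2]$ requires atom $a$ to hold at $c$ throughout $[t_1,t_2]$. A non-fluent fact covers all times and fixes the bound exactly.
- An *integrity constraint* $a\hookleftarrow b$ has a fluent atom $a$ as head and a conjunction of atoms $b$ as body. Every $I(t)(c)$ that satisfies $b$ must satisfy $a$.
- A *rule* $L\xleftarrow{\Delta t}f,(g_{edge},g_{node},h)_{\mathit{ifl}}$ has a fluent label $L$, non-fluent formulas $f,g_{edge},g_{node}$, and a conjunction of atoms $h$. It *applies* at $(v,t)$ if $t\ge\Delta t$ and node $v$ satisfies $f$. It then requires $I(t)(v)(L)\subseteq\mathit{ifl}(x,y)$. Here $y$ counts the in-neighbors that satisfy $g_{node}$ and whose edge to $v$ satisfies $g_{edge}$, and $x$ counts those among them that satisfy $h$ at time $t-\Delta t$. Influence functions obey $\mathit{ifl}(x',y)\subseteq\mathit{ifl}(x,y)$ for $x'>x$.

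**Definition 2.3 (Canonical model).** Label $L$ is *targeted* at $(c,t)$ if one of the following holds: a fact about $L$ and $c$ covers $t$; a rule with head $L$ applies at $(c,t)$; or $I(t)(c)$ satisfies the body of a constraint with head label $L$.

A *canonical model* satisfies all statements, and gives each untargeted label its value at the previous time, or $[0,1]$ at time 0. It is *minimal* if it is below every canonical model. A program is *canonically consistent* if it has a canonical model, and *canonically entails* the facts true in all of them.

For complexity statements, $t_{max}$ is in unary, input intervals have rational endpoints, and influence functions are tabulated on arguments up to $|V|$. We allow $\Delta t=0$, as the single-time-point application in the source paper requires. We follow its definition of $h$ as a conjunction of atoms, although one of its examples negates an atom.

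**Example 2.1.** Our running example has one constraint, saying that a visitor of page A does not visit page B:
$$\langle \mathit{visPgB},[0,0]\rangle\hookleftarrow\langle \mathit{visPgA},[1,1]\rangle .$$
Take one node, with facts asserting $\langle\mathit{visPgB},[1,1]\rangle$ at time 0 and $\langle\mathit{visPgA},[0.7,1]\rangle$ at time 1. In one canonical model, *visPgA* is $[0.7,1]$ at time 1, and *visPgB* stays $[1,1]$. In another, *visPgA* is $[1,1]$, so *visPgB* is targeted and becomes $[0,0]$. Every canonical model gives *visPgB* one of these two values at time 1. Hence none is minimal. ■

**Definition 2.4 (Schema).** A *schema* $\mathcal S=(\Sigma,A)$ consists of a finite set $\Sigma$ of constraints and a set $A$ of fluent atoms over the labels of $\Sigma$. It is *open* if $A$ contains all such atoms, and *finite* if $A$ is finite.

A program *conforms* to $\mathcal S$ if its constraint set is $\Sigma$ and, for each fluent label $L$ of $\Sigma$, the set $A$ contains every atom over $L$ asserted by a fact and every atom $\langle L,\mathit{ifl}(x,y)\rangle$ of a rule with head $L$. Other labels are unrestricted.

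A *$\Sigma$-world* is a world satisfying all constraints of $\Sigma$. It *releases* $L$ if it satisfies the body of a constraint with head label $L$. Both satisfaction of atoms and release are preserved upwards.

**Definition 2.5 (Histories and runs).** Let $B$ be a finite set of fluent atoms. It *writes* the labels that occur in it. We put $W\to_B W'$ if $W'$ is a $\Sigma$-world with the context of $W$, it satisfies $B$, and $W'(L)=W(L)$ for every fluent $L$ that is neither written by $B$ nor released by $W'$.

A *history* of horizon $T$ consists of a context $\nu$ and such sets $B_0,\dots,B_T$, all with rational endpoints, whose atoms over labels of $\Sigma$ lie in $A$. A *run* is a sequence $W_0,\dots,W_T$ with $W_{t-1}\to_{B_t}W_t$ for all $t$. Here $W_{-1}$ has context $\nu$ and gives $[0,1]$ to all fluent labels.

**Definition 2.6 (Critical horizon).** A history is *ambiguous* if it has a run but no least run. The *critical horizon* $\kappa(\mathcal S)$ is the smallest horizon of an ambiguous history, or $\infty$ if there is none.

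In a run, a label outside $\Sigma$ evolves independently of the other labels. If it has any evolution, it has a least one, given by the intersection of the bounds most recently written. We therefore ignore such labels when studying $\kappa$.

## 3 Consistency, Entailment, and Canonical Model Computation

We first show that the critical horizon, which refers to a single component, governs reasoning on all networks.

**Theorem 3.1.** *Fix a schema $\mathcal S$, and consider programs conforming to it.*

*(a) If $t_{max}<\kappa(\mathcal S)$, every canonically consistent program has a minimal canonical model. For these horizons, canonical consistency, the minimal canonical model, and canonical entailment are computable in polynomial time.*

*(b) For each fixed $t_{max}\ge\kappa(\mathcal S)$, canonical consistency is NP-complete and canonical entailment is coNP-complete. Hardness holds with a fixed set of rules. For consistency it holds at in-degree at most 3, and for entailment it holds on canonically consistent programs.*

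The proof needs a way to make the set of worlds finite. Given a finite set $\Theta$ of atoms, the *rounding* of $W$ replaces each fluent value $W(L)$ by the intersection of all $\alpha$ such that $\langle L,\alpha\rangle\in\Theta$ and $W(L)\subseteq\alpha$. An empty intersection is $[0,1]$.

**Lemma 3.1.** *If $\Theta$ contains the atoms of $\Sigma$ and of a history, then rounding a run gives a run below it. The same holds for canonical models if $\Theta$ contains all atoms of the program, including the atoms $\langle L,\mathit{ifl}(x,y)\rangle$.*

*Proof.* A world and its rounding satisfy the same atoms of $\Theta$. Equal values of a label have equal roundings, and $[0,1]$ is unchanged. These observations preserve every condition on runs and on canonical models. □

*Proof of Theorem 3.1(a).* For fixed $\Sigma$, a history has polynomially many rounded worlds over the labels of $\Sigma$. Its rounded runs are the paths through a layered graph on these worlds. We can therefore find which worlds occur at each time on some run. This tells us whether a run exists and, if the history is not ambiguous, gives the least run.

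The non-fluent facts either are unsatisfiable or determine all contexts. In the latter case they determine where each rule $r$ applies, and its count $y_{r,v}$. Let $x=(x_{r,v,t})$ be a vector indexed by rule applications, with $0\le x_{r,v,t}\le y_{r,v}$. Define a history $B^x(c)$ for each component $c$. At time $t$ it contains the atoms of the fluent facts covering $(c,t)$, and the atom $\langle\mathit{head}(r),\mathit{ifl}_r(x_{r,c,t},y_{r,c})\rangle$ for each rule $r$ applying there.

The written labels do not depend on $x$. Hence, if $x\le x'$, every run of $B^{x'}(c)$ is a run of $B^x(c)$. Let $q(I)$ be the vector of actual counts in an interpretation $I$ with these contexts. The map $q$ is monotone, and $I$ is a canonical model exactly when it gives each $c$ a run of $B^{q(I)}(c)$.

Start with $x^0=0$. If some $B^{x^j}(c)$ has no run, report inconsistency. Otherwise let $I^j$ consist of the least runs, and put $x^{j+1}=q(I^j)$.

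By induction, the $x^j$ are nondecreasing, and every canonical model $I$ satisfies $x^j\le q(I)$ and $I^j\sqsubseteq I$. A report of inconsistency is therefore correct. The entries of $x^j$ sum to at most $|P|\,|E|\,(t_{max}+1)$, where $P$ is the program. So, absent such a report, $x^{j+1}=x^j$ after polynomially many rounds. Then $I^j$ is a canonical model below all others, and it satisfies exactly the entailed facts. □

*Proof of Theorem 3.1(b).* Membership follows by guessing a rounded model, with the query atom added to $\Theta$.

For hardness, let $T=t_{max}$. Pad an ambiguous history with empty sets to horizon $T$. It remains ambiguous, because every run extends by repeating its last world.

Each of its finitely many rounded runs $R$ fails to be below some other run. Hence some *timed atom* $(\langle L,R_t(L)\rangle,t)$ holds in all runs above $R$, but not in all runs. By Lemma 3.1, every run satisfies one of the timed atoms so chosen. Take an inclusion-minimal subfamily $(a_1,t_1),\dots,(a_k,t_k)$ with this property. Then $k\ge2$, and for each $i$ some run $R^i$ satisfies only the $i$-th member.

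We reduce from positive 1-in-3 satisfiability (Schaefer 1978): given triples of distinct variables, make exactly one variable of each triple true. Create a node for each variable, with facts giving it the ambiguous history. Create a node for each triple, with edges from its three variables.

Let $\theta_s(x,y)$ be $[1,1]$ if $x\ge s$ and $[0,1]$ otherwise. Put $s_1=2$, $s_2=3$, and $s_i=1$ for $i\ge3$. With fresh labels $Z_i$, add the following rules and, for each triple node $C$, the following facts:
$$Z_i\xleftarrow{0}\mathsf{Tr},(\mathsf{Tr},\mathsf{Tr},a_i)_{\theta_{s_i}},\qquad(\langle Z_i,[0,0]\rangle,C):[t_i,t_i].$$

In a canonical model, fewer than $s_i$ variables of each triple satisfy $(a_i,t_i)$. Thus each variable of the triple satisfies the first or the second timed atom, at most one satisfies the first, and not all satisfy the second. So exactly one satisfies the first, which gives a solution.

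Conversely, given a solution, use $R^1$ at true variables and $R^2$ at false ones. On the labels of $\Sigma$, give every other component the constant run obtained by forward chaining from the world with all values $[0,1]$. No empty interval arises, since this chaining stays below any $\Sigma$-world. Finally, give the $Z_i$ the least values their facts and rules allow. This is a canonical model.

For entailment, omit the facts on the $Z_i$. Add a node $z$ with edges from all triple nodes, a fresh label $Z$, and the rules
$$Z\xleftarrow{T-t_i}\mathsf{Tr},(\mathsf{Tr},\mathsf{Tr},\langle Z_i,[1,1]\rangle)_{\theta_1}.$$
Every choice of runs at the variables now extends to a canonical model. By the same argument, some canonical model falsifies $(\langle Z,[1,1]\rangle,z):[T,T]$ exactly when a solution exists. □

**Open schemas.** We now locate the boundary explicitly for the original language. If some $\Sigma$-world with context $\nu$ satisfies a finite set $b$ of atoms, forward chaining finds the least one, $\mathrm{cl}_\nu(b)$, in polynomial time. If this world does not release a fluent label $L$, its value on $L$ is the intersection of the bounds that $b$ places on $L$.

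**Definition 3.1 (Tame constraints).** For a fluent label $L$ and a rational interval $\alpha$, a *trigger* is either the atom $\langle L,\alpha\rangle$ or the body of a constraint with head label $L$. Let $\mathcal D(\nu,L,\alpha)$ be the set of $\Sigma$-worlds with context $\nu$ that satisfy some trigger. We call $\Sigma$ *tame* if this set has a least element whenever $\mathrm{cl}_\nu(\langle L,\alpha\rangle)$ exists.

**Theorem 3.2.** *An open schema $(\Sigma,A)$ has $\kappa=\infty$ if $\Sigma$ is tame, and $\kappa=1$ otherwise. Tameness is decidable in polynomial time. For tame constraints, the tasks of Theorem 3.1(a) take polynomial time even when $\Sigma$ is part of the input.*

*Proof.* A history of horizon 0 that has a run has the least run $\mathrm{cl}_\nu(B_0)$. So $\kappa\ge1$.

Suppose that tameness fails at $(\nu,L,\alpha)$. Let $B_1$ contain $\langle K,[0,1]\rangle$ for each fluent label $K\ne L$ of $\Sigma$, and let $B_0=B_1\cup\{\langle L,\alpha\rangle\}$. The second world of any run lies in $\mathcal D(\nu,L,\alpha)$. Conversely, each $W$ in this set is a second world: precede it by $W$ if $W(L)\subseteq\alpha$, and by $\mathrm{cl}_\nu(\langle L,\alpha\rangle)$ otherwise. The history is therefore ambiguous.

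Suppose instead that $\Sigma$ is tame, and take a history that has a run. Put $W_0=\mathrm{cl}_\nu(B_0)$. Given $W_{t-1}$, let $d_L$ be the least element of $\mathcal D(\nu,L,W_{t-1}(L))$, for each fluent $L$ not written by $B_t$. Let $W_t$ be the least $\Sigma$-world with context $\nu$ that satisfies $B_t$ and lies above all these $d_L$.

If a run $R$ has $W_{t-1}\sqsubseteq R_{t-1}$, then $R_t$ belongs to each of these sets $\mathcal D$. By induction, $W_t$ exists and is below $R_t$ for every run $R$.

It remains to check inertia for $W$. Let $L$ be neither written by $B_t$ nor released by $W_t$. Then $W_t(L)=\bigcap_K d_K(L)$. Each $d_K$ is below $W_{t-1}$, so this intersection contains $W_{t-1}(L)$. Also $d_L$ does not release $L$, so $d_L(L)\subseteq W_{t-1}(L)$. Hence $W_t(L)=W_{t-1}(L)$, and $W$ is the least run.

Each $d_L$ is the least among the closures of the triggers. So this construction takes polynomial time in $\Sigma$ as well, and it can replace the layered graph in the proof of Theorem 3.1(a).

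Finally, we test tameness. Every element of $\mathcal D(\nu,L,\alpha)$ lies above the closure of a trigger. So a nonempty such set has no least element exactly when two triggers $b,b'$ have closures that satisfy no common trigger. Replace $\nu$ by the least context satisfying the non-fluent atoms of $b$ and $b'$. The closures of $b$, $b'$, and $\langle L,\alpha\rangle$ still exist and can only move down, so the failure persists. One context per pair therefore suffices.

The test is also invariant under increasing bijections of $[0,1]$ that fix the endpoints occurring in $\Sigma$. It thus suffices to take the endpoints of $\alpha$ from those endpoints, 0, 1, and two rationals in each gap between them, with each end open or closed. This leaves polynomially many tests. □

Tameness is restrictive, as the next statement shows.

**Corollary 3.1.** *Suppose that $L$ occurs in no body of $\Sigma$ and, in some context, is released by some but not all $\Sigma$-worlds. Then, for the open schema, canonical consistency is NP-complete already at $t_{max}=1$.*

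*Proof.* Let $W$ release $L$ in that context $\nu$, and choose a point interval $\alpha\ne W(L)$. The world $\mathrm{cl}_\nu(\emptyset)$ does not release $L$. Changing its value on $L$ to $\alpha$ gives an element $W'$ of $\mathcal D(\nu,L,\alpha)$ that still does not release $L$. Every element of this set below $W'$ has value $\alpha$ on $L$, and so is not below $W$. Hence $\Sigma$ is not tame. □

This applies to the running example. Promising that a minimal model exists does not remove the difficulty.

**Corollary 3.2.** *Unless NP = RP, no polynomial-time algorithm returns the minimal canonical model whenever one exists. This holds even for $t_{max}=1$ and the single constraint of Example 2.1.*

*Proof.* Use the history of Example 2.1 in the consistency reduction. Its two exhibited models serve as $R^1,R^2$, and their values of *visPgB* at time 1 give the timed atoms. Every run is above exactly one of them. If the instance has a unique solution, the model constructed from it is therefore minimal, and it reveals the solution.

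Satisfiability reduces to positive 1-in-3 satisfiability preserving the number of solutions (Hunt et al. 1998). By running the algorithm with a time limit and checking the assignment it yields, we could distinguish formulas with one solution from formulas with none. This implies NP = RP (Valiant and Vazirani 1986). □

## 4 Finite Schemas: Bounds on the Critical Horizon

Applications may use only a few bounds, or reserve some labels for the constraints. The proof that $\kappa\in\{1,\infty\}$ then breaks down, since it writes every label with bound $[0,1]$. In fact the critical horizon can become factorial.

**Theorem 4.1.**

*(a) If a finite schema has $n$ distinct atoms in $\Sigma$ and $A$ together, then $\kappa=\infty$ or $\kappa<2\cdot8^n\,n!$.*

*(b) For each $m\ge2$, some finite schema with $O(m)$ distinct atoms and $m^{O(1)}$ constraints has $\kappa=m!+1$.*

*(c) Deciding whether a finite schema has $\kappa<\infty$ is PSPACE-complete.*

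**Upper bounds.** We round with respect to the $n$ atoms of the schema. In a fixed context, a rounded world is determined by the atoms it satisfies, and $\sqsubseteq$ becomes inclusion of these sets. There are thus at most $2^n$ rounded worlds. There are at most $2^{n+1}n!$ chains of them, since each lies in one of the $n!$ maximal chains of the subset lattice.

For a finite poset $X$, let $\chi(X)=\sum_C(-1)^{|C|}$, summed over all chains $C\subseteq X$, including the empty one. Then $\chi(\emptyset)=1$. If $X$ has a least element, then $\chi(X)=0$, because adding or removing that element pairs off the chains.

*Proof of Theorem 4.1(a).* Take an ambiguous history $B_0,\dots,B_T$ with $T=\kappa$. By Lemma 3.1 it has two distinct $\sqsubseteq$-minimal rounded runs $R,R'$, and no run is below both. Call a rounded world *low at $t$* if it is below $R_t$ and $R'_t$.

Let $U_i$ be the set of last worlds of those runs of $B_0,\dots,B_i$ that are low at every time. Let $V_j$ be the set of rounded worlds that can be continued through $B_{j+1},\dots,B_T$ by worlds low at $j+1,\dots,T$. Then $U_i\cap V_i=\emptyset$ for all $i$.

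Suppose that $i<j$ and $(R_i,R'_i)=(R_j,R'_j)$. Delete times $i+1,\dots,j$ from the history. The same deletion turns $R$ and $R'$ into runs of the shorter history. By the choice of $T$, that history has a least run $M$. This run is rounded and below both shortened runs, so $M_i\in U_i\cap V_j$. Every element of $U_i\cap V_j$ occurs at time $i$ in a run of the shorter history. Hence $M_i$ is the least element of $U_i\cap V_j$.

Fix a value of the pair $(R_i,R'_i)$, and index a matrix by the times at which it occurs, with entries
$$\chi(U_i\cap V_j)=\sum_C(-1)^{|C|}\,[C\subseteq U_i]\,[C\subseteq V_j].$$
The sum ranges over all chains of rounded worlds, and the brackets are indicators. The matrix has ones on the diagonal and zeros above it, so it has full rank. The formula writes it as a sum of at most $2^{n+1}n!$ matrices of rank at most one. Each of the at most $4^n$ pairs therefore occurs at most $2^{n+1}n!$ times, and $T+1\le2\cdot8^n\,n!$. □

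*Proof of membership in Theorem 4.1(c).* A context matters only through the atoms it satisfies, so we may try the contexts one at a time. Let $N$ be the least power of two with $N\ge2\cdot8^n\,n!$, and let $k$ be the least power of two with $k>nN$.

Consider strings $w$ of at most $N$ triples $(B_t,R_t,R'_t)$, where $B_t\subseteq A$ and the worlds are rounded. Call $w$ *valid* if $R$ and $R'$ are runs of $B$. Let $X_w$ be the poset of rounded runs below both, and let $z(w)$ count the sequences $M^1\sqsubseteq\dots\sqsubseteq M^k$ in $X_w$.

A nonempty chain in $X_w$ has $j\le nN+1\le k$ elements. It is the set of values of exactly $\binom{k-1}{j-1}$ such sequences, and this number is odd because $k$ is a power of two. Thus $z(w)\equiv\chi(X_w)+1\pmod2$.

For valid $w$ whose history has a least run, $z(w)$ is therefore odd. An ambiguous history admits $R,R'$ with $z(w)=0$. By part (a), $\kappa<\infty$ exactly when, in some context, some valid $w$ has $z(w)$ even.

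A nondecreasing $k$-tuple of rounded worlds is determined by the first index, if any, at which each atom holds. There are at most $(k+1)^n$ such tuples. So $z(w)$ counts the paths on $w$ in an automaton whose states are these tuples. Validity is checked by a deterministic automaton whose states are pairs of rounded worlds. Take the product of the two automata, and then the disjoint union with the second. The result has $z(w)+1$ paths on a valid $w$, and none on an invalid one. Its states have polynomial-size descriptions, and its transitions can be tested in polynomial space.

The parity of the number of paths on $w$ is a linear function of the transition matrix of $w$ over $\mathbb F_2$. It suffices to evaluate this function on a basis of the span of the matrices of all strings of length at most $N$. For length at most 1, the identity and the one-symbol matrices form a spanning set. From a basis for length at most $2^j$, pairwise products give a spanning set for length at most $2^{j+1}$.

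A basis is selected from a list by computing the ranks of its prefixes. Matrix rank is in NC (Mulmuley 1987), and hence in space polylogarithmic in the matrix size. So each doubling takes space polynomial in the size of the schema. Composing the $\log N$ doublings, and recomputing intermediate bits on demand, also takes polynomial space. □

**Lower bounds.** Inertia is an equality, so it can carry information backwards in time. We use it to simulate the following device.

**Definition 4.1 (Relay).** A *relay* has a finite set $Q$ of wires, a goal $g\in Q$, and finitely many moves, one of which is *start*. Each move $\mu$ has a map $\sigma_\mu:Q\to Q$ and a set of clauses $(a,X,Y)$, with $a\in Q$ and $X,Y\subseteq Q$. We require that $X=\emptyset$ exactly when $\mu$ is *start*.

A *word* is a sequence of moves $\mu_0\cdots\mu_e$ in which *start* occurs first and nowhere else. It determines the least sets $\Phi_t,\Psi_t\subseteq Q$, with $\Phi_{-1}=\emptyset$, such that:

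- (W1) $a\in\Phi_t$ whenever $\mu_t$ has a clause $(a,X,Y)$ with $X\subseteq\Phi_{t-1}$ and $Y\subseteq\Psi_t$;
- (W2) $\sigma_{\mu_t}(\Psi_t)\subseteq\Psi_{t-1}$ for $t\ge1$;
- (W3) $\Phi_e\subseteq\Psi_e$.

The word is *accepted* if $g\in\Phi_e$.

**Lemma 4.1.** *From a relay with $r$ moves, one can construct in polynomial time a finite schema with $O(|Q|+\log r)$ distinct atoms whose critical horizon is the length of a shortest accepted word, or $\infty$ if there is none.*

*Proof.* A *letter* is a pair $(p,\mu)$, where $p\in\mathbb Z_3$ is its *phase* and $\mu$ is a move or the new symbol *turn*. Encode letters by $O(\log r+1)$ bits, so that every code names a letter and every letter has a code. Use one *input label* per bit. Let $A$ contain just the atoms with bounds $[0,0]$ and $[1,1]$ on these labels. In a body, a letter stands for the conjunction describing its code, with one constraint for each code.

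The other labels are $F^p_a,G^p_a,D^p_a,J^p_a,K^p,S_1,S_2$, for $p\in\mathbb Z_3$ and $a\in Q$. Such a label $L$ abbreviates $\langle L,[1,1]\rangle$, and is *up* when this atom holds. We write $\mathrm{free}\,L$ for $\langle L,[0,1]\rangle$ and $\bot$ for $\langle S_1,\emptyset\rangle$.

For all $p$, $a$, and $i\in\{1,2\}$, include:

- (C1) $G^p_a\hookleftarrow F^p_a$; $\;J^p_a\hookleftarrow F^p_a$; $\;\mathrm{free}\,F^p_a\hookleftarrow G^p_a$; $\;\mathrm{free}\,G^p_a\hookleftarrow\mathsf{Tr}$; $\;\mathrm{free}\,S_i\hookleftarrow\mathsf{Tr}$.

For each letter $\ell=(p,\mu)$ and all $a$, include:

- (C2) $F^p_a\hookleftarrow\ell\wedge\bigwedge_{b\in X}G^{p-1}_b\wedge\bigwedge_{b\in Y}D^p_b$, for each clause $(a,X,Y)$ of $\mu$;
- (C3) $\mathrm{free}\,D^p_a\hookleftarrow\ell$ if $\mu$ is *start*, and $\mathrm{free}\,D^p_a\hookleftarrow\ell\wedge D^{p-1}_{\sigma_\mu(a)}$ if $\mu$ is another move;
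- (C4) $\mathrm{free}\,D^{p+1}_a\hookleftarrow\ell$, and $\bot\hookleftarrow\ell\wedge D^{p+1}_a$;
- (C5) $\mathrm{free}\,J^q_a\hookleftarrow\ell$, for each $q$ with $\ell\ne(q+1,\mathit{turn})$.

For each $\ell=(p,\mathit{turn})$, also include:

- (C6) $\bot\hookleftarrow\ell\wedge J^{p-1}_a$ for all $a$; $\;\mathrm{free}\,J^{p-1}_a\hookleftarrow\ell\wedge D^{p-1}_a$ for $a\ne g$; $\;\mathrm{free}\,J^{p-1}_g\hookleftarrow\ell\wedge D^{p-1}_g\wedge S_i$ for $i=1,2$;
- (C7) $K^p\hookleftarrow\ell$, and $\bot\hookleftarrow K^p\wedge\ell'$ for each letter $\ell'\ne\ell$.

Input labels are never released, so a history with no conflicting writes determines their values. Each time point then carries one letter, except in an initial stretch where some bit has not yet been written. By (C7) and inertia, a run exists only if any *turn* letter is repeated until the end. Call a history with these two properties *regular*. Only regular histories have runs, so we fix one.

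A *block* is a maximal interval of times whose phases advance by one and whose moves spell a word. It is *closed* if the next time carries *turn* with the next phase. Index the sets $\Phi_t,\Psi_t$ of a block by actual time. If the block is not closed, omit (W3), so that its sets $\Psi_t$ are empty.

Define a candidate run $R$, with the input values given by the history. For each time $t$ of phase $p$ in a block:

- for $a\in\Phi_t$, put $F^p_a$ and $J^p_a$ up at $t$, and $G^p_a$ up at $t$ and $t+1$;
- for $a\in\Psi_t$, put $D^p_a$ up at $t$ and $t+1$, and at all later times if $t$ ends its block.

Put $K^p$ up wherever the letter is $(p,\mathit{turn})$. All other values are $[0,1]$, and times beyond the horizon are ignored.

*Step 1: every run is above $R$.* Every run has the following two properties.

1. If $F^p_a$ is up at $t$, then $G^p_a$ is up at $t$ and $t+1$. Indeed, at $t+1$ the label $F^p_a$ stays up or is released by (C1) or (C2). Each case makes $G^p_a$ up.
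2. $D^p_a$ does not change at a time of phase $p+1$, since nothing releases it then.

For $t$ of phase $p$ in a block, consider the set of wires $a$ with $F^p_a$ up at $t$, and the set with $D^p_a$ up at $t$. They satisfy (W1), by property 1 and (C2).

For (W2), let $D^p_a$ be up at such a time $t$, other than the first of its block. By (C4) it was not up at $t-1$. So it is released at $t$, necessarily by (C3). Hence $D^{p-1}_{\sigma_{\mu_t}(a)}$ is up at $t$, and by property 2 also at $t-1$.

For (W3), let a closed block end at time $e$, of phase $p$, with $F^p_a$ up. Then $J^p_a$ is up at $e$ and, by (C6), not at $e+1$. It is therefore released at $e+1$. Release by (C1) would make it up, so it is released by (C6). Hence $D^p_a$ is up at $e+1$, and by property 2 at $e$. If $a=g$, then $S_1$ or $S_2$ is also up at $e+1$.

These sets thus contain $\Phi_t$ and $\Psi_t$. The remaining labels that are up in $R$ are up in the run by properties 1 and 2, (C1), and (C7).

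*Step 2: $R$ satisfies the constraints.* In $R$, a label $J^p_a$ is up only at phase $p$, and $D^p_a$ only at phases $p$ and $p+1$. This gives (C4) and (C6). The construction gives (C1), regularity gives (C7), and constraints with a free head always hold.

Suppose a body of (C2) holds at $t$. If $\mu$ is *start*, then $t$ begins a block. Otherwise $X\ne\emptyset$, and the labels $G^{p-1}_b$ show that $t-1$ has phase $p-1$, lies in a block, and has $X\subseteq\Phi_{t-1}$. So $t$ continues that block. In both cases $Y\subseteq\Psi_t$, and (W1) gives the head.

*Step 3: inertia in $R$.* We check that each non-input label that changes at time $t$ is released.

- The labels $G^p_a$ are always released, and $K^p$ is released when it rises.
- When $F^p_a$ changes, $G^p_a$ is up, so (C1) releases it.
- When $D^p_a$ rises, $t$ has phase $p$ and $a\in\Psi_t$. Then (C3) releases it, using (W2) unless the move is *start*.
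- When $D^p_a$ falls, times $t-2$ and $t-1$ lie in a closed block, and $t$ has phase $p+2$. So (C4) releases it.
- When $J^p_a$ rises, (C1) releases it. When it falls, (C5) releases it unless $t-1$ ends a closed block. In that case $D^p_a$ is up by (W3), so (C6) releases it provided $a\ne g$.

If no closed block spells an accepted word, $R$ is therefore the least run. Otherwise there is exactly one closed block, by regularity; let it end at $e$. Putting either $S_1$ or $S_2$ up at time $e+1$ turns $R$ into a run. By Step 1, no run is below both of these, so the history is ambiguous.

A closed block of length $j$ needs horizon at least $j$. Conversely, any word of length $j$, followed by *turn* and given consecutive phases, is spelled by a regular history of horizon $j$. □

*Proof of Theorem 4.1(b).* Take $Q=\{1,\dots,m,g\}$. The first $m$ wires are the positions of an arrangement $y$ of the numbers $1,\dots,m$, initially increasing. Each move makes *claims* comparing entries, and permutes the positions.

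- *start* claims that consecutive entries increase, and moves nothing.
- For $1\le i<j\le m$, move $(i,j)$ claims $y_i<y_{i+1}$, $\;y_{i+1}>\dots>y_m$, $\;y_i<y_j$, and, if $j<m$, $\;y_{j+1}<y_i$. It then exchanges positions $i$ and $j$ and reverses positions $i+1,\dots,m$.
- *end* claims that consecutive entries decrease, and moves nothing.

The moves $(i,j)$ are the steps of the classical lexicographic enumeration (Knuth 2011, Algorithm 7.2.1.2L). Each arrangement except the decreasing one satisfies the claims of exactly one of them, and that move produces its lexicographic successor.

Let $\sigma_\mu(a)$ be the position from which $\mu$ brings an entry to position $a$, and let $\sigma_\mu(g)=g$. Give $\mu$ the clause $(a,\{\sigma_\mu(a)\},Y_a)$ for each position $a$, with $\emptyset$ as the middle set for *start*. Here $Y_a$ contains the new positions of the entries that $\mu$ claims are smaller than the entry arriving at $a$. Give *end* the additional clause $(g,\{1,\dots,m\},\{1,\dots,m\})$.

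Follow each number through a word, whether or not the claims are true. Draw an edge $u\to v$ whenever $u$ is claimed to be smaller than $v$. Call a number *finished* if its final position belongs to $\Phi_e$.

By (W2), (W3), and leastness, the positions in $\Psi_t$ are exactly those occupied at time $t$ by finished numbers. By (W1), the finished numbers then form the least set that contains every number whose predecessors it contains. Hence all numbers finish exactly when the graph is acyclic. The graph contains the path $1\to\dots\to m$, so it is acyclic exactly when all claims are true.

A word is therefore accepted exactly when its last move is *end* and all its claims are true. Such a word passes through all $m!$ arrangements. The shortest consists of *start*, $m!-1$ successor moves, and *end*. There are $O(m^2)$ moves, so Lemma 4.1 gives the required schema. □

*Proof of hardness in Theorem 4.1(c).* Deciding whether a list of deterministic finite automata accept a common string is PSPACE-complete (Kozen 1977). By appending an end marker, we may assume that each has one final state.

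Take as wires a goal $g$ and all the states, kept disjoint. Give *start* the clauses $(q,\emptyset,\emptyset)$ for the initial states $q$. Each input symbol $c$ is a move with the clauses $(\delta(q,c),\{q\},\emptyset)$. One further move has the single clause $(g,X,\emptyset)$, where $X$ is the set of final states. All maps $\sigma_\mu$ are the identity. This relay accepts a word exactly when the automata accept a common string, and Lemma 4.1 completes the reduction. □

## 5 Conclusions and Future Work

Unless P = NP, polynomial-time reasoning in MANCaLog extends to canonical models over a fixed schema precisely below its critical horizon. In the unrestricted language, this leaves only the tame constraint sets, and excludes even a single exclusion between two competing behaviors. Restricting the atoms that may be asserted can postpone hardness for factorially many time steps. Our upper and lower bounds on this delay agree up to a constant factor in the exponent.

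The classification fixes the constraints and lets the rules vary. It remains open what happens when the rules are fixed too, since particular rules may be unable to exploit an ambiguous history. It also remains to find the optimal constant in the exponent of $2^{\Theta(n\log n)}$.
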